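# A √κ-bit threshold for gradient compression with memory in high-dimensional strongly convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An oracle evaluates gradients at points chosen by a master and answers each with a $b$-bit message. For smooth strongly convex problems with dimension $n$ and condition number $\kappa$, the best known schemes in high dimension send order $n\sqrt\kappa$ bits per digit of accuracy. We locate the message length below which this can be improved by a power of $\kappa$. We assume that $\kappa$ is large, that $n\ge\kappa^{14}$, and that the compressor has memory, unrestricted computation and randomness shared with the master. With one bit per gradient, $\tilde O(n\kappa^{3/7})$ gradients and bits reduce the error by any fixed factor. A polynomial saving persists for $b\le\kappa^\beta$ with any fixed $\beta<1/2$. For $b\ge\sqrt\kappa$, every scheme needs $\Omega(n\sqrt\kappa)$ bits to gain two digits, even on quadratics. Without convexity, no message length helps: in high dimension, finding an approximate stationary point takes $\Omega(n)$ bits for each iteration in the worst-case bound of gradient descent. We do not know whether the exponent $3/7$ is optimal.**

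## I. INTRODUCTION

Compressing gradients shortens each message, but it also increases the number of messages. Khirirat, Johansson and Alistarh [1] studied the net effect on a link from a gradient oracle to a master, and observed that no communication-optimal algorithm was known even for unconstrained convex problems. In their worst-case bounds, the total traffic is never smaller than the dimension times the iteration count of the uncompressed method.

Later work has kept this product form. Accelerated compressed gradient descent [3] with the quantizer of [2] sends $O(n\sqrt\kappa\log(1/\varepsilon))$ bits. To our knowledge, this is the best published guarantee for this link in high dimension. Error feedback [4] gives the compressor memory but does not improve this guarantee. A product of dimension and accelerated iteration count also governs optimization from comparisons [5].

Existing lower bounds do not decide whether the product is necessary. Those of [6], [7] concern objectives split between machines and do not contain a factor $\sqrt\kappa$. Others rely on stochastic gradients and memoryless compressors [8], on worst-case compressors and restricted algorithms [9], or on particular binary queries [10]. In [11], the worker chooses where to evaluate the gradient, which is a different model.

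In this paper, we allow every compressor with memory and prove three results.

- **Short messages beat the product.** For large $\kappa$ and $n\ge\kappa^{14}$, one bit per gradient gives total traffic $\tilde O(n\kappa^{3/7})$ per digit, down to relative accuracy $2^{-n}$. Every gradient evaluation is charged for its message.
- **Long messages do not.** For large $\kappa\le n$, a protocol with at most $n/2$ gradient evaluations needs $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ bits for relative accuracy $\varepsilon\le1/100$. This rules out a polynomial saving with messages of $\sqrt\kappa$ bits or more.
- **Convexity is essential.** For non-convex losses in high dimension, the greedy sparsifier of [1] is optimal up to the cost of coding an index and a scalar.

The upper bound uses compression noise as smoothing noise, as in [13], and reuses Hessian information, as in [14]. Its new step is to cancel the effect of that noise on later gradients, using a smoothed Hessian that convexity makes cheap to track. Other borrowed tools are credited where they appear.

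### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_n=\|A\|_F/\sqrt n$ for the normalized Frobenius norm. The symbol $Z$ denotes a fresh $\mathcal N(0,I/n)$ vector. We put $\ell=\log\kappa$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\ell$.

## II. PROBLEM FORMULATION

The task is to minimize $f:\mathbb R^n\to\mathbb R$, whose infimum is $f^\star$. The constants below are known to both parties.

*Assumption 1:* The gradient of $f$ is $L$-Lipschitz, and $f(0)-f^\star\le\varepsilon_0$.

*Assumption 2:* The function $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

*Definition 1:* In a *$(T,B)$-protocol*, the master and the oracle share a random seed that is independent of $f$. Using only the seed and the bits received so far, the master repeatedly takes one of three actions:

1. It names a point $y$, and the oracle observes $f(y)$ and $\nabla f(y)$.
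2. It requests one bit, which may be any function of the seed and all of the oracle's observations.
3. It stops and outputs a point $\hat x$.

It names at most $T$ points and requests at most $B$ bits. The protocol is *$\varepsilon$-accurate* if $f(\hat x)-f^\star\le\varepsilon$ with probability at least $2/3$ for every admissible $f$.

*Definition 2:* A *$b$-bit scheme* is a protocol that requests exactly $b$ bits after every evaluation and no others, so that $B=bT$.

The oracle can simulate the master, so it knows all the named points. It cannot evaluate $f$ elsewhere, since otherwise it could solve the problem alone and send the answer. As in [1], only traffic towards the master is counted. For a fixed seed, the master has at most $2^B$ possible executions.

## III. GRADIENT COMPRESSION WITH MEMORY

In this section, Assumptions 1 and 2 hold with $L=1$. For $s\in[0,1]$, define

$$F_s(x)=\mathbb E f(x+\sqrt s\,Z),\qquad F=F_1,\qquad H=\nabla^2F.$$

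Each $F_s$ is $1$-smooth and $\mu$-strongly convex, and $f\le F\le f+1/2$. The three lemmas below are proved in Appendix I.

### A. Gaussian messages

A short vector is cheap to send if the receiver accepts Gaussian noise. This is an instance of channel simulation [12].

*Lemma 1:* Suppose that the oracle knows $v\in\mathbb R^n$ and both parties know $\sigma>0$. With $O(1+\|v\|^2/\sigma^2)$ expected bits, both can obtain $v+\sigma U$, where $U\sim\mathcal N(0,I)$ conditionally on the past.

### B. Cancelling the compression noise

The master's point now differs from the intended point $p$ by noise $\xi$, which the oracle knows. A Hessian estimate removes the first-order effect of $\xi$.

*Lemma 2:* Fix $p$, a matrix $\hat H$, and an orthogonal projector $\Pi$ of rank $q$. Let $\xi\sim\mathcal N(0,\tau I/n)$ with $\tau\le1$, and put $\zeta=\nabla F_{1-\tau}(p+\xi)-\hat H\xi-\nabla F(p)$. Then

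$$\mathbb E\|\Pi\zeta\|^2\le\tau\|\Pi(\hat H-H(p))\|_n^2+\tau^2q/n.$$

### C. Stability of the smoothed Hessian

Hessians of Gaussian convolutions are known to be stable on small balls [15]. We need stability over long distances, measured by the Bregman divergence

$$D(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle.$$

*Lemma 3:* For all $x,x'$,

$$\|H(x)-H(x')\|_n^2\le\mathbb E\|\nabla f(x+Z)-\nabla f(x'+Z)\|^2\le2D(x,x').$$

### D. The protocol

The protocol runs in stages, each of which halves a known bound on the error. After translating and rescaling, a stage starts at $x_0=0$ with $L=1$ and $f(0)-f^\star\le4$. Given $\lambda\in[\kappa^{-1/7},1]$, set

$$K=\lceil40\sqrt{\lambda\kappa}\rceil,\quad R=7\sqrt\kappa,\quad\delta=\frac1{2000\kappa},\quad r_*=\frac{\delta}{6\sqrt\kappa},\quad N=\lceil\kappa^5\rceil,\quad M=\lceil\kappa^8\rceil.$$

All copies of $Z$ are read from the shared seed.

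**Outer iteration.** This combines subspace acceleration [16] with proximal steps [17]. For $k=1,\dots,K$, let $k^-$ be $k$ minus the largest power of two that divides $k$. Let $P_k$ be the projector onto the orthogonal complement of

$$\operatorname{span}\{x_{k-1},\ x_{k^-},\ u_1+\dots+u_{k-1}\}.$$

Put $\Phi_k(x)=F(x)+\frac\lambda2\|P_kx\|^2$, and let $p_k$ be its minimizer. Through the attempts described below, the parties find a common point $x_k$ with

$$\|\nabla\Phi_k(x_k)\|\le\delta,\tag{1}$$

and set $u_k=P_kx_k$. The stage returns $x_K$.

**Hessian memory.** The oracle stores matrices $G_k\approx H(x_k)$, organized dyadically as in [18]. The matrix $G_0$ is the average of $\lceil n/\lambda^2\rceil$ samples of $n(\nabla f(Z)-\nabla f(0))Z^\top$. Once $x_k$ is known, $G_k$ is $G_{k^-}$ plus the average of $\lceil(k-k^-)n/(\lambda^2K)\rceil$ samples of

$$n\big(\nabla f(x_k+Z)-\nabla f(x_{k^-}+Z)\big)Z^\top.\tag{2}$$

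During iteration $k$, let $\hat H$ be the Frobenius projection of $G_{k-1}$ onto $\{A:\|A\|\le1\}$. Write $P=P_k$ and $Q=I-P$.

**A pass.** Its inputs are a common point $a$ with $\|Qa\|\le R$, a radius $r$, and an integer $m$. Define

$$\mathcal C=\{x:\|P(x-a)\|\le r,\ \|Qx\|\le R\},\qquad\tau=r^2/m,$$

$$\gamma_j=\frac2{j+2},\qquad\Gamma=\sum_{j=0}^{N-1}\gamma_j,\qquad\tau_j=\frac\tau\Gamma\sum_{i<j}\gamma_i.$$

The oracle holds $z_j$, and the master holds $y_j=z_j+\xi_j$. Initially $z_0=y_0=a$. The oracle takes Frank–Wolfe steps [19] on the changing convex functions

$$\Psi_j(x)=F_{1-\tau_j}(x+\xi_j)-\langle\hat H\xi_j,x\rangle+\tfrac\lambda2\|Px\|^2.$$

For $j=0,\dots,N-1$:

1. The master names $M$ points $y_j+\sqrt{1-\tau_j}\,Z$. The oracle averages their gradients and adds $\lambda Pz_j-\hat H\xi_j$. This gives an estimate $g_j$ of $\nabla\Psi_j(z_j)$.
2. The oracle picks $v_j\in\arg\min_{v\in\mathcal C}\langle g_j,v\rangle$ and sets $z_{j+1}=z_j+\gamma_j(v_j-z_j)$.
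3. Let $\sigma_j^2=\tau\gamma_j/(\Gamma n)$. The oracle sends $Q(z_{j+1}-z_j)$, which has at most three coordinates, rounded to within $\sigma_j$. It sends the remainder of $z_{j+1}-z_j$ by Lemma 1 with $\sigma=\sigma_j$. The master adds both vectors to $y_j$.

Finally, the oracle sends the point $a^+$ nearest to $z_N$ in an $(r/4)$-net contained in $\mathcal C$.

**An attempt.** Given $m$, start with $a=0$ and $r=\min\{R,\lambda\sqrt m\}$. While $r\ge r_*$, run a pass and replace $(a,r)$ by $(a^+,r/2)$. Every pass therefore has $\tau\le\lambda^2$.

The oracle then tests $a$ by estimating $\nabla\Phi_k(a)$ from $M$ samples. One bit reports whether the estimate has norm at most $2\delta/3$, in which case $x_k=a$. Attempts are made with $m=1,2,4,\dots$ until one is accepted.

## IV. CONVERGENCE ANALYSIS

The first result bounds gradient evaluations and bits simultaneously.

*Theorem 1:* Under Assumptions 1 and 2, let $\kappa$ exceed an absolute constant, let $n\ge\kappa^{14}$, and let $S=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil\in[1,n]$. For every $\lambda\in[\kappa^{-1/7},1]$, there is an $\varepsilon$-accurate protocol with

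$$T=O\big(n\lambda^{-2}S\,\ell\big),\qquad B=O\big(n\sqrt{\lambda\kappa}\,S\,\ell^5\big).$$

It does not use function values.

*Proof:* Appendix II. ∎

The protocol takes at least $n$ gradients. Up to a factor of two, this is necessary for a polynomial saving.

*Theorem 2:* Let $1000\le\kappa\le n$ and $T\le n/2$. Every $(T,B)$-protocol that is $\varepsilon$-accurate on the quadratics satisfying Assumptions 1 and 2 has

$$B\ge\frac{n\sqrt\kappa}{700}\ln\frac{\varepsilon_0}{40\varepsilon}-n.$$

*Proof:* Appendix II. ∎

Together, the theorems place the threshold at $b=\sqrt\kappa$.

*Corollary 1:* Under the hypotheses of Theorem 1, let $B^\star(b)$ be the least total number of bits of an $\varepsilon$-accurate $b$-bit scheme.

(a) If $1\le b\le\sqrt\kappa$, then $B^\star(b)=\tilde O\big(nS\max\{\kappa^{3/7},\,b^{1/5}\kappa^{2/5}\}\big)$.

(b) If $\varepsilon\le\varepsilon_0/100$, then $B^\star(b)=\Omega\big(n\min\{b,\,S\sqrt\kappa\}\big)$ for every $b$.

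*Proof:* For (a), cut the bits between consecutive evaluations into padded blocks of length $b$, and repeat an evaluation to carry each extra block. This turns a $(T,B)$-protocol into a $b$-bit scheme with at most $b(T+1)+B$ bits. Apply Theorem 1 with $\lambda=\max\{\kappa^{-1/7},(b^2/\kappa)^{1/5}\}$, for which $b\lambda^{-2}\le\sqrt{\lambda\kappa}$. For (b), either $T>n/2$ and $B>bn/2$, or Theorem 2 applies. ∎

### A. Non-convex optimization

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. Let $\nu=L\varepsilon_0/\varepsilon\ge C$, $n\ge\nu^3$ and $T\le e^{cn/\nu}$. Suppose that a $(T,B)$-protocol ensures $\|\nabla f(\hat x)\|^2\le\varepsilon$ with probability at least $2/3$ for every $f$ satisfying Assumption 1. Then $B\ge cn\nu$.

*Proof:* Appendix II. ∎

For $b$-bit schemes, the restriction on $T$ can be dropped, because $B\ge T$ and $e^{cn/\nu}\ge n\nu$ for large $\nu$. Greedy sparsification sends $O(n\nu(\log n+w))$ bits, counting $w$ bits per scalar [1, Table I]. It is thus optimal up to the factor $\log n+w$. Table I collects the results.

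| Loss | Message length | Total bits |
|---|---|---|
| Strongly convex | $1\le b\le\kappa^{1/7}$ | $\tilde O(n\kappa^{3/7})$ |
| Strongly convex | $\kappa^{1/7}\le b\le\kappa^{1/2}$ | $\tilde O(nb^{1/5}\kappa^{2/5})$ |
| Strongly convex | $b\ge\kappa^{1/2}$ | $\Omega(n\kappa^{1/2})$ |
| Non-convex | any | $\Omega(n\nu)$ |

TABLE I. The first three rows assume large $\kappa$, $n\ge\kappa^{14}$ and $\varepsilon=\varepsilon_0/100$. The last assumes large $\nu$ and $n\ge\nu^3$.

## V. CONCLUSIONS

In high dimension, a compressor with memory can beat the product of dimension and optimal iteration count on smooth strongly convex problems. For messages of $\kappa^\beta$ bits and a fixed small relative accuracy, a saving by a power of $\kappa$ is possible exactly when $\beta<1/2$.

The protocol is not intended for practical use. It stores $n\times n$ matrices, its computation is not bounded here, and the condition $n\ge\kappa^{14}$ has not been optimized. The best exponent below the threshold remains open. It is also open whether memory is necessary.

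## APPENDIX I
## PROPERTIES OF THE COMPRESSOR

### Proof of Lemma 1

Take $\sigma=1$. Let $\Lambda(u)=\exp(\langle v,u\rangle-\|v\|^2/2)$ and $J(u)=\max\{1,\lceil\ln\Lambda(u)\rceil\}$. The oracle draws $W\sim\mathcal N(v,I)$ and sets $j=J(W)$. Write $\pi_j$ for the probability of this value.

The oracle scans fresh shared standard Gaussian vectors $U_1,U_2,\dots$. It accepts $U_i$ with probability $e^{-j}\Lambda(U_i)\mathbf 1\{J(U_i)=j\}$. Given $j$, the first accepted vector has the law of $W$ conditioned on $J(W)=j$. Unconditionally, it is therefore $\mathcal N(v,I)$.

Given $j$, its index $i$ has mean $e^j/\pi_j$. The entropy of a positive integer variable is at most its mean, so

$$\mathbb E\ln i\le2\,\mathbb EJ(W)\le2(1+\|v\|+\|v\|^2/2).$$

A prefix-free code sends $i$ in at most $2\log_2i+1$ bits. ∎

### Proof of Lemma 2

Expand $\nabla f(p+Z)=\sum_{j\ge0}h_j(Z)$ into orthogonal Hermite components. Gaussian integration by parts gives $h_0=\nabla F(p)$ and $h_1(Z)=H(p)Z$. With $\xi=\sqrt\tau Z$, Mehler's formula gives

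$$\zeta=\sqrt\tau\,(H(p)-\hat H)Z+\sum_{j\ge2}\tau^{j/2}h_j(Z).$$

By the Gaussian Poincaré inequality, $\langle v,\nabla f(p+Z)\rangle$ has variance at most $1/n$ for every unit vector $v$. Hence $\sum_{j\ge1}\mathbb E\|\Pi h_j\|^2\le q/n$. The claim follows by orthogonality. ∎

### Proof of Lemma 3

The first Hermite component of $\nabla f(x+Z)-\nabla f(x'+Z)$ is $(H(x)-H(x'))Z$. This gives the first inequality. Since $f$ is convex and $1$-smooth,

$$\tfrac12\|\nabla f(x+Z)-\nabla f(x'+Z)\|^2\le f(x+Z)-f(x'+Z)-\langle\nabla f(x'+Z),x-x'\rangle.$$

Taking expectations gives the second. ∎

## APPENDIX II
## PROOFS OF MAIN RESULTS

An average of $M$ gradients at points $y+\sqrt sZ$, with $s\le1$, estimates $\nabla F_s(y)$ with mean squared error at most $1/M$. The error norm is $(nM)^{-1/2}$-Lipschitz in the underlying standard Gaussians. It therefore exceeds $2/\sqrt M$ with probability at most $e^{-n/2}$.

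Call a test *faulty* if its error exceeds $\delta/3$. For large $\kappa$, each test is faulty with conditional probability at most $e^{-n/2}$. We analyze the protocol stopped at its first faulty test, so that every accepted point satisfies (1).

### Lemma 4

This lemma shows that the outer iteration converges and that its divergences telescope.

*Lemma 4:* In a stage, all $x_k$ and $p_k$ have norm at most $R$, and

$$\sum_kD(x_{k^-},x_k)\le6(1+\log_2K),\qquad\sum_k\Big[D(x_{k-1},p_k)+\tfrac\lambda2\|P_kp_k\|^2\Big]\le12.\tag{3}$$

The first sum is over completed iterations and the second over started ones. A completed stage has $f(x_K)-f^\star\le2$.

*Proof:* Let $x^\circ$ minimize $F$, and put $F^\circ=F(x^\circ)$. Then $F(0)-F^\circ\le5$. Since $F(p_k)\le\Phi_k(0)=F(0)$, both $0$ and $p_k$ lie within $\sqrt{10\kappa}$ of $x^\circ$. By (1), $\|x_k-p_k\|\le\kappa\delta$. This proves the norm bounds.

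Put $\eta=2R\delta$, so that $(K+1)\eta\le1/2$. Put $E_k=F(x_k)-k\eta$. For $j\in\{k-1,k^-\}$, we have $u_k\perp x_j$ and $\|\nabla F(x_k)+\lambda u_k\|\le\delta$. Therefore

$$D(x_j,x_k)+\lambda\|u_k\|^2\le F(x_j)-F(x_k)+\eta\le E_j-E_k.\tag{4}$$

Thus $E_k$ is nonincreasing, and its total decrease is at most $6$. Intervals $(k^-,k]$ of equal length are disjoint, which gives the first bound in (3).

Next, $\nabla F(p_k)=-\lambda P_kp_k$ gives

$$D(x_{k-1},p_k)+\tfrac\lambda2\|P_kp_k\|^2=F(x_{k-1})-\Phi_k(p_k).$$

For a completed iteration, $F(x_k)\le\Phi_k(x_k)\le\Phi_k(p_k)+\kappa\delta^2/2$, so the right side is at most $E_{k-1}-E_k$. For an unfinished iteration, it is at most $F(x_{k-1})-F^\circ\le6$. This gives the second bound.

Finally, $u_k\perp\sum_{j<k}u_j$, so (4) yields $\|\sum_ku_k\|^2=\sum_k\|u_k\|^2\le6/\lambda$. Convexity gives $F(x_k)-F^\circ\le\lambda\langle u_k,x^\circ\rangle+\eta$. Average this over $k$ and use $F(x_K)\le F(x_k)+K\eta$:

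$$F(x_K)-F^\circ\le R\sqrt{6\lambda}/K+(K+1)\eta\le1.$$

The conclusion follows from $f\le F$ and $F^\circ\le f^\star+1/2$. ∎

### Lemma 5

This lemma bounds the error of the Hessian memory. Let $e_k=\|\hat H-H(p_k)\|_n$ in iteration $k$.

*Lemma 5:* In a stage, the Hessian memory uses $O(n\lambda^{-2}\ell)$ evaluations, and $\mathbb E\sum_ke_k^2=O(K\lambda^2\ell)$.

*Proof:* The evaluation count follows from $\sum_k(k-k^-)\le K(1+\log_2K)$.

The sample (2) has mean $H(x_k)-H(x_{k^-})$. Use Lemma 3 together with

$$\|Z\|^2\le2+\tfrac14(\|Z\|^2-1)^2,\qquad\mathbb E(\|Z\|^2-1)^2=2/n.$$

The second moment of (2) in $\|\cdot\|_n$ is then at most $n(4D(x_{k^-},x_k)+2R^2/n)$. The sampling error $\mathcal E_k$ of the $k$th average consequently satisfies

$$(k-k^-)\,\mathbb E\|\mathcal E_k\|_n^2\le K\lambda^2\,\mathbb E\big[4D(x_{k^-},x_k)+2R^2/n\big].$$

Here terms after the run stops are zero. Similarly, $\mathbb E\|\mathcal E_0\|_n^2\le\lambda^2\mathbb E\|Z\|^4\le3\lambda^2$.

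The matrices $\mathcal E_k$ are martingale differences. The error $G_k-H(x_k)$ is their sum along $k,k^-,(k^-)^-,\dots,0$. An index $j\ge1$ occurs in at most $j-j^-$ of these chains. By (3),

$$\mathbb E\sum_{k<K}\|G_k-H(x_k)\|_n^2=O(K\lambda^2\ell).$$

Projection does not increase the distance to $H(p_k)$. Lemma 3 thus gives

$$e_k^2\le2\|G_{k-1}-H(x_{k-1})\|_n^2+4D(x_{k-1},p_k).$$

Sum over $k$, using (3) and $K\lambda^2\ge1$. ∎

### Lemma 6

This lemma analyzes one pass in iteration $k$. Write $p=p_k$ and define

$$|w|^2=\|Pw\|^2+(\mu/\lambda)\|Qw\|^2,\qquad\text{so that}\quad\|w\|/\sqrt\kappa\le|w|\le\|w\|.$$

*Lemma 6:* Conditionally on the past, a pass sends $O(nm\ell^2)$ expected bits. If $\|P(a-p)\|\le r$, then

$$\Pr\big(|a^+-p|>r/2\big)=O\Big(\kappa^{-1/3}+\frac{1+e_k^2/\lambda^2}{m}\Big).$$

*Proof:* We have $\|P(z_{j+1}-z_j)\|\le2r\gamma_j$. Step $j$ costs $O(\log(nm))$ bits for rounding and $O(1+nm\gamma_j\Gamma)$ expected bits for Lemma 1. The net costs $O(n\ell)$ bits. Since $\Gamma=O(\ell)$ and $N\le\sqrt n$, the bit bound follows.

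Now suppose $\|P(a-p)\|\le r$, so that $p\in\mathcal C$. The increment $\xi_{j+1}-\xi_j$ is conditionally $\mathcal N(0,(\tau_{j+1}-\tau_j)I/n)$. Averaging $\Psi_{j+1}(x)$ over it gives $\Psi_j(x)$ for every $x$ determined beforehand. In particular, this holds for $x=p$ and $x=z_{j+1}$.

Let $h_j=\mathbb E[\Psi_j(z_j)-\Psi_j(p)]$. The set $\mathcal C$ has diameter at most $3R$. By convexity and the choice of $v_j$,

$$\langle\nabla\Psi_j(z_j),v_j-z_j\rangle\le\Psi_j(p)-\Psi_j(z_j)+3R\|g_j-\nabla\Psi_j(z_j)\|.$$

Since $\Psi_j$ is $2$-smooth,

$$h_{j+1}\le(1-\gamma_j)h_j+3R\gamma_j/\sqrt M+9R^2\gamma_j^2.$$

As $\gamma_0=1$, induction gives

$$h_N\le3R/\sqrt M+36R^2/(N+2)=O(\kappa^{-7/2}).$$

The iterates depend on the noise, but we now need the gradient error only at the fixed point $p$. Since $\nabla\Phi_k(p)=0$ and $\xi_N\sim\mathcal N(0,\tau I/n)$, the vector $\nabla\Psi_N(p)$ is exactly the vector $\zeta$ of Lemma 2. Using $\operatorname{rank}Q\le3$ and $\|\hat H-H(p)\|\le2$, we obtain

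$$\mathbb E\|P\zeta\|^2\le\tau e_k^2+\tau^2,\qquad\mathbb E\|Q\zeta\|^2\le15\tau/n.$$

For $w=z_N-p$, strong convexity and Young's inequality give

$$\Psi_N(z_N)-\Psi_N(p)\ge\langle\zeta,w\rangle+\tfrac\lambda2|w|^2\ge\tfrac\lambda4|w|^2-\frac{\|P\zeta\|^2}{\lambda}-\frac{\|Q\zeta\|^2}{\mu}.$$

Since $\tau\le\lambda^2$ and $n\ge60\kappa/\lambda$, it follows that

$$\mathbb E|w|^2\le4h_N/\lambda+(r^2/m)(4e_k^2/\lambda^2+5).$$

Moreover, $h_N/(\lambda r^2)\le O(\kappa^{-5/14})$ because $r\ge r_*$. Apply Markov's inequality to the event $|w|>r/4$, and use $|a^+-z_N|\le r/4$. ∎

### Proof of Theorem 1

An attempt has $O(\ell)$ passes. For a large absolute constant $C$, put

$$m_k=C\ell(1+e_k^2/\lambda^2)+\|P_kp_k\|^2/\lambda^2.$$

If $m\ge m_k$, the first pass satisfies the hypothesis of Lemma 6. By that lemma and a union bound, every pass has $|a^+-p_k|\le r/2$ with probability at least $3/4$. The last pass has $r<2r_*$. On this event, the final point satisfies $\|a-p_k\|\le\delta/6$ and $\|\nabla\Phi_k(a)\|\le\delta/3$, so a nonfaulty test accepts it.

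Beyond $m_k$, each attempt doubles $m$ and fails with conditional probability at most $1/4$. The expected sum of the values of $m$ in iteration $k$ is therefore $O(m_k)$. Lemmas 4 and 5 give

$$\mathbb E\sum_km_k=O(K\ell^2+\lambda^{-3})=O(K\ell^2).$$

The last equality uses $\lambda^7\kappa\ge1$, which is the source of the exponent $3/7$.

By Lemma 6, a stage sends $O(nK\ell^5)$ expected bits. Its attempts use $O(K\ell^3NM)=O(n)$ expected evaluations. Its Hessian memory uses $O(n\lambda^{-2}\ell)$ evaluations.

Run $S$ stages. The probability of a faulty test is at most $e^{-n/2}$ times the expected number $O(SK\ell^2)$ of tests, which is below $1/10$. Let the master abort when the evaluations or the bits exceed ten times their expected bound. The total failure probability is at most $3/10$. Otherwise, every stage halves the error bound by Lemma 4. ∎

### Proof of Theorem 2

We use the persistence of the Wishart law under adaptive queries, as in [20]. Progress is measured by a sum of squared cosines, which we then bound by $O(1+B/n)$. Fix the seed.

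*The instance.* Let $k=\lceil20n/\sqrt\kappa\rceil$. Let $A=X^\top X$, where $X$ is an $(n+k)\times n$ standard Gaussian matrix. Let $e$ be an independent uniform unit vector, and set

$$f(x)=\tfrac12x^\top Ax-\langle e,x\rangle.$$

With probability at least $1-2e^{-8}$, all singular values of $X$ lie within $\sqrt n+4$ of $\sqrt{n+k}$ [21]. In that case, the spectrum of $A$ lies in $[16n/\kappa,16n]$.

We use two facts about a standard $d$-dimensional Wishart matrix $W$ with $d+k$ degrees of freedom [22, Ch. 3]. Fix a unit vector $v$.

- The variable $1/(v^\top W^{-1}v)$ is $\chi^2_{k+1}$. Here it lies in $[k/2,2k]$ with probability at least $0.98$.
- We have $Wv=\alpha v+\sqrt\alpha\,g$, where $\alpha\sim\chi^2_{d+k}$ and $g$ is standard Gaussian in $v^\perp$. The Schur complement on $v^\perp$ is Wishart with $d+k-1$ degrees of freedom. These three objects are independent.

Thus $f$ is admissible with $L=16n$ and $\varepsilon_0=1/k$ with probability at least $0.97$. Other values of $L$ and $\varepsilon_0$ follow by scaling.

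*Residuals.* Let $t_0=\lfloor n/2\rfloor+1$. Apply Gram–Schmidt to the named points and then the output. Insert a direction by a fixed rule whenever a point is dependent or missing. This gives an orthonormal frame $v_1,\dots,v_{t_0}$ with spans $\mathcal S_t$, and $\hat x\in\mathcal S_{t_0}$. The vector $v_{t+1}$ is determined by $e,Av_1,\dots,Av_t$.

Let $\rho_t\in\mathcal S_t^\perp$ be the negative gradient at the minimizer of $f$ over $\mathcal S_t$, so that $\rho_0=e$. Let $A_t$ be the Schur complement of $A$ on $\mathcal S_t^\perp$. By induction, $A_t$ is conditionally Wishart with $n+k-t$ degrees of freedom. Also,

$$\min_{\mathcal S_t}f-f^\star=\tfrac12\rho_t^\top A_t^{-1}\rho_t.\tag{5}$$

Write $A_tv_{t+1}=\alpha v_{t+1}+\sqrt\alpha g$ and $c_t=\langle v_{t+1},\rho_t\rangle/\|\rho_t\|$. Then

$$\rho_{t+1}=\rho_t-c_t\|\rho_t\|\big(v_{t+1}+g/\sqrt\alpha\big).$$

*Progress requires correlation.* For $V\sim\mathcal N(\theta,s^2I_q)$ with $q\ge5$, integrating the Laplace transform of $\|V\|^2$ gives

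$$\mathbb E\|V\|^{-2}=\frac1{2s^2}\int_0^1(1-z)^{q/2-2}e^{-z\|\theta\|^2/(2s^2)}dz\le\frac1{\|\theta\|^2+(q-4)s^2}.$$

Take $q=n-t-1$. Conditionally on the past, this bound and the convexity of $1/x$ give

$$\mathbb E\frac{\|\rho_t\|^2}{\|\rho_{t+1}\|^2}\le\mathbb E\frac1{1-c_t^2+c_t^2(q-4)/\alpha}\le1+c_t^2\,\frac{k+5}{q-4}\le e^{4kc_t^2/n}.$$

Hence $\|\rho_t\|^{-2}\exp(-\frac{4k}n\sum_{s<t}c_s^2)$ is a supermartingale that starts at $1$. With probability at least $0.9$,

$$\|\rho_{t_0}\|^2\ge\tfrac1{10}\exp\Big(-\frac{4k}n\sum_{t<t_0}c_t^2\Big).\tag{6}$$

*Correlation requires bits.* Consider a deterministic frame in place of the adaptive one. The law of $(A,e)$ is invariant under orthogonal maps that fix $\mathcal S_t$ pointwise. These maps preserve $c_0,\dots,c_{t-1}$ and rotate $\rho_t$. Given the earlier cosines, $c_t$ is therefore a coordinate of a uniform unit vector in dimension $n-t\ge n/2$.

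By Jensen's inequality, its conditional moment satisfies $\mathbb Ee^{nc_t^2/8}\le\mathbb Ee^{\chi_1^2/4}=\sqrt2$. The actual frame is one of at most $2^B$ deterministic frames. Thus

$$\Pr\Big(\sum_{t<t_0}c_t^2>\frac{8(B+n)}n\Big)\le2^{B+t_0/2}e^{-B-n}\le0.01.$$

Combine this with (5), (6) and the first Wishart fact. With probability at least $0.87$,

$$f(\hat x)-f^\star\ge\frac{\varepsilon_0}{40}\exp\Big(-\frac{32k(B+n)}{n^2}\Big).$$

Now average over the seed. The protocol succeeds with probability at least $0.97\cdot2/3$, so the two events intersect. The theorem follows from $k\le21n/\sqrt\kappa$. ∎

### Proof of Theorem 3

We combine a chain in the style of [23], [24] with a hidden kernel constraint in the style of [25]. The next link is revealed only near the kernel. In this proof, $N$ is the chain length and $\theta=10^{-3}$.

*The instance.* Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to\mathbb R$ such that:

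- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$;
- $\psi=0$ on $(-\infty,3]$ and $\psi=1$ on $[4,\infty)$;
- $\phi(s)=-3s$ on $[-2,2]$ and $\phi=0$ outside $(-3,3)$.

With $s_0=4$, define

$$w(s)=\sum_{i=1}^N\psi(s_{i-1})\,\phi(s_i)\,\chi\Big(2\sum_{j>i}\psi(s_j+1)^2\Big).$$

The $i$th term and its derivatives vanish outside $\{s_{i-1}>3,\ s_j<3\text{ for all }j\ge i\}$. These sets are disjoint. Each inner sum has bounded Hessian, and its squared gradient norm is at most a constant times its value. Hence $|w|$, $\|\nabla w\|$ and $\|\nabla^2w\|$ are at most an absolute constant $C_0$.

Choose a smooth nonincreasing $U$ with compactly supported derivative, such that $U=0$ on $[-1,1]$ and $U'\le-C_0-5$ on $[-3,-2]\cup[2,4]$.

Let $A$ be a $d\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, where $d=\lfloor n/2\rfloor$. Let $\Pi$ project onto its row space. Let $v_1,\dots,v_N$ be a uniform orthonormal family in $\ker A$, and put $s_i=\langle v_i,x\rangle$. Define

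$$h(x)=\sum_{i=1}^NU(s_i)+\chi(\|\Pi x\|^2/\theta^2)\,w(s),$$

$$f(x)=\tfrac12\|x\|^2+C_1\|\Pi x\|^2+\chi(\|x\|^2/R^2)\,h(x),$$

where $C_1=C_0\sup|\chi'|/\theta^2$ and $R=C_2\sqrt N$.

We have $|h|=O(N)$, $\|\nabla h\|=O(\sqrt N)$ and $\|\nabla^2h\|=O(1)$. For a large constant $C_2$, the last term of $f$ has gradient norm at most $R/2$. Moreover, $f$ is $O(1)$-smooth and $f(0)-f^\star=O(N)$. By scaling, it suffices to treat the target $\|\nabla f\|\le\theta$ with $N=\Theta(\nu)$.

*Stationary points.* Call $y$ *$k$-open* if $\|y\|\le2R$, $\|\Pi y\|\le2\theta$ and $\langle v_k,y\rangle\ge3$. We claim that every $x$ with $\|\nabla f(x)\|\le\theta$ is $N$-open.

First, $\|x\|\le R/2+\theta<R$. Next, $\Pi\nabla f(x)$ is $\Pi x$ multiplied by a number that is at least $1$, so $\|\Pi x\|\le\theta$. Consequently,

$$\langle v_i,\nabla f(x)\rangle=s_i+U'(s_i)+\partial_iw(s).$$

This is at most $-1$ when $s_i\le-2$ or $s_i\in[2,4]$. Every $s_i$ with $i\ge1$ thus lies in $(-2,2)\cup(4,\infty)$. If $s_N<2$, let $i-1$ be the last index with $s_{i-1}\ge4$. Then $\partial_iw=-3$, and the displayed derivative is again at most $-1$. This contradiction proves the claim.

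*Links open in order.* Let $f_k$ be built from $v_1,\dots,v_k$ only, with the same $R$, and put $f_{N+1}=f$. Consider an auxiliary run in phases $k=1,\dots,N$, treating the output as a last point. Phase $k$ answers with $f_k$ until its first $k$-open point $y^k$. That point ends the phase and is answered with $f_{k+1}$. After phase $N$, the run uses $f$.

The points of phases before $j$ depend only on the seed, $A$ and $v_1,\dots,v_{j-1}$. Given these, $v_j$ is a uniform unit vector in a subspace of dimension at least $n/3$. By spherical concentration, the following hold for all $j$:

- $|\langle v_j,y\rangle|<1$ for each point $y$ of an earlier phase with $\|y\|\le2R$;
- the projection of $v_j$ onto the span of the earlier points $y^k$ has norm at most $1/R$.

The failure probability is at most $2N(T+1)e^{-\Omega(n/N)}+2N^2e^{-\Omega(n/N^2)}$. Also, $\|A\|\le2$ except with probability $e^{-\Omega(n)}$. Under the hypotheses, all these events hold with probability at least $5/6$.

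On these events, $f$ agrees near each queried point with the function used to answer it. The auxiliary run is therefore the real run. A successful output is $N$-open and cannot belong to a phase before $N$. Thus, with probability at least $1/2$, the real run contains points $y^1,\dots,y^N$ with

$$\operatorname{dist}\big(y^k,\operatorname{span}\{y^j:j<k\}\big)\ge3-2R/R=1,\qquad\|Ay^k\|\le4\theta.\tag{7}$$

*Counting.* Fix deterministic points that satisfy the distance conditions in (7). Given the earlier products, $Ay^k$ is Gaussian with covariance at least $I/n$. Bounding its density and the volume of the ball shows that $\|Ay^k\|\le4\theta$ has conditional probability at most $(16e\theta^2n/d)^{d/2}\le e^{-n}$.

For each seed, there are at most $2^B(T+1)^N$ candidate sequences. Hence

$$1/2\le2^B(T+1)^Ne^{-nN}.$$

Since $T+1\le e^{n/2}$, this gives $B\ge nN/2-1=\Omega(n\nu)$. ∎
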